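# A Short Proof of the Basic Theorems for Ikuta's Sequential Selection Process

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One of finitely many actions is chosen after observing a random quantity $\theta$ with finite mean, and action $r$ pays $a^r\theta+z^r$. The main theorem of Ikuta [5] (his Theorem 2) gives an optimal rule and the maximum expected reward when the slopes $a^r$ are strictly monotone and the break-even points of consecutive actions are monotone. We read both parts of this theorem off one observation: the first best action pays more than its predecessor and no less than its successor. The same argument, given once, covers after-effects that depend on $\theta$ and rewards that are partial sums of ordered observations, under the corresponding monotonicity conditions. Equal slopes follow by a limit, under a continuity assumption. No outside result is used.

## CONTENTS

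1. Introduction
2. Linear model: Case A
3. Linear model: Case B
4. Sequential selection process and earlier work

References

## 1. INTRODUCTION

Let $\theta$ be a random vector with distribution $F$. After seeing $\theta$ we choose one of the actions $0,1,\dots,k$, where $k\ge1$. Action $r$ pays
$$H^r=x^r(\theta)+z^r,$$
the sum of an *immediate reward* and an *after-effect*. Each $H^r$ is assumed to be Borel and integrable. A decision rule is a partition of the observation space into Borel sets, one for each action. A partition that maximizes the expected reward is called an *optimal partition* (OP), and the maximum is denoted by $v$.

Let $\rho=\rho(\theta)$ be the **smallest** index at which $H^r$ is largest. The sets $D^r=\{\rho=r\}$ are Borel, and no rule pays more than $H^\rho$ at any $\theta$. Hence these sets form an OP and $v=E(H^\rho)$. Up to the choice of tie-breaking, this is Theorem 1 of [5]. The task is to identify $\rho$ and $H^\rho$. Write $y^+=\max\{y,0\}$.

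**THEOREM 1**

Suppose that, for positive constants $w^r$,
$$H^r-H^{r-1}=w^r u^r(\theta),\qquad 1\le r\le k. \tag{1.1}$$
Call the $u^r$ *margins*, and put $u^0=\infty$, $u^{k+1}=-\infty$.

(a) If $u^1\ge\dots\ge u^k$ at every $\theta$, then $D^r=\{u^r>0\ge u^{r+1}\}$ for $0\le r\le k$, and
$$H^\rho=H^0+\sum_{r=1}^k w^r(u^r)^+. \tag{1.2}$$

(b) If $u^1\le\dots\le u^k$ at every $\theta$, then $D^0=\{H^k\le H^0\}$, $D^k=\{H^k>H^0\}$, the other $D^r$ are empty, and
$$H^\rho=H^0+(H^k-H^0)^+. \tag{1.3}$$

**PROOF** Fix $\theta$. Action $\rho$ pays more than its predecessor and no less than its successor, whenever these exist. That is,
$$u^\rho>0\ge u^{\rho+1}. \tag{1.4}$$

(a) Since the margins decrease, (1.4) says that $u^r>0$ exactly when $r\le\rho$. This identifies $\rho$, and adding (1.1) over $1\le r\le\rho$ gives (1.2).

(b) Since the margins increase, (1.4) is impossible for $0<\rho<k$. So $\rho$ is $k$ if $H^k>H^0$ and is $0$ otherwise, which gives (1.3). Q.E.D.

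The theorems of [5] concern the following two cases. In both, what remains is to name the margins.

**CASE A** The observation $\theta$ is real with finite mean $\mu$, and $x^r(\theta)=a^r\theta$.

**CASE B** The observation is $\theta=(\theta_1,\dots,\theta_m)$, where $\theta_1\ge\dots\ge\theta_m$, each $\theta_r$ has finite mean, and $k\le m$. The immediate rewards are $x^0=0$ and $x^r(\theta)=\theta_1+\dots+\theta_r$.

**DEFINITION 1** In Case A let $T(g)=E((\theta-g)^+)$. In Case B let $T_r(g)=E((\theta_r-g)^+)$.

The words *increasing* and *decreasing* are meant in the weak sense unless "strictly" is added. Alternatives in parentheses are to be read together. Theorems 2 to 4 and Corollary 1 are numbered as in [5].

## 2. LINEAR MODEL: CASE A

**THEOREM 2**

Let $a^r$ be strictly increasing (strictly decreasing) in $r$, and define
$$c^r=\frac{z^{r-1}-z^r}{a^r-a^{r-1}}\quad(1\le r\le k),\qquad c=\frac{z^0-z^k}{a^k-a^0}. \tag{2.1}$$

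(a) Suppose $c^r$ is increasing (decreasing) in $r$. With $c^0=-\infty\ (\infty)$ and $c^{k+1}=\infty\ (-\infty)$, an OP consists of the real intervals
$$D^r=(c^r,c^{r+1}]\qquad\big(\,D^r=(c^{r+1},c^r]\,\big),\qquad 0\le r\le k, \tag{2.2}$$
and
$$v=a^0\mu+z^0+\sum_{r=1}^k(a^r-a^{r-1})T(c^r) \tag{2.3}$$
$$\Big(\,v=a^k\mu+z^k-\sum_{r=1}^k(a^r-a^{r-1})T(c^r)\,\Big). \tag{2.4}$$

(b) Suppose $c^r$ is decreasing (increasing) in $r$. An OP is
$$D^0=(-\infty,c],\ \ D^k=(c,\infty)\qquad\big(\,D^0=(c,\infty),\ \ D^k=(-\infty,c]\,\big), \tag{2.5}$$
with the other sets empty, and
$$v=a^0\mu+z^0+(a^k-a^0)T(c) \tag{2.6}$$
$$\big(\,v=a^k\mu+z^k-(a^k-a^0)T(c)\,\big). \tag{2.7}$$

**PROOF** Let the slopes increase. By (2.1),
$$H^r-H^{r-1}=(a^r-a^{r-1})(\theta-c^r),\qquad H^k-H^0=(a^k-a^0)(\theta-c).$$
Apply Theorem 1 with $w^r=a^r-a^{r-1}$ and $u^r=\theta-c^r$, and take expectations in (1.2) and (1.3). If the slopes decrease, first number the actions backward. This reverses the list $c^1,\dots,c^k$, leaves $c$ unchanged, and gives the statements in parentheses. Q.E.D.

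**REMARK 1** For strictly increasing slopes, (1.4) reads $c^\rho<\theta\le c^{\rho+1}$, whatever the order of the $c^r$. In (a) these intervals are disjoint, and in (b) the interior ones are empty. This is the whole reason for the two forms of the OP. Ties among the $c^r$ and atoms of $F$ need no separate treatment.

We now allow equal slopes, for which (2.1) no longer defines every $c^r$.

**THEOREM 3**

Let the after-effects $z^r(a)$ be functions of the slope vector $a=(a^0,\dots,a^k)$. Fix an increasing (decreasing) vector $a$. Assume that there are strictly increasing (strictly decreasing) vectors $b_n\to a$ such that

1. the numbers $c^1,\dots,c^k$ computed from $b_n$ and $z^r(b_n)$ by (2.1) do not depend on $n$;
2. $z^r(b_n)\to z^r(a)$ for every $r$.

Then parts (a) and (b) of Theorem 2 hold for the model with slopes $a^r$ and after-effects $z^r(a)$, with these numbers $c^r$. If $a^0=a^k$ in (b), any real number may be taken for $c$.

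**PROOF** By reversal we may take $a$ increasing. Fix $\theta$ and put $H_n^r=b_n^r\theta+z^r(b_n)$, so that $H_n^r\to H^r$.

(a) If $c^r<\theta\le c^{r+1}$, Theorem 1 gives
$$\max_s H_n^s=H_n^r=H_n^0+\sum_{s=1}^k(b_n^s-b_n^{s-1})(\theta-c^s)^+ .$$
Letting $n\to\infty$ shows that (2.2) is an OP, and taking expectations gives (2.3).

(b) Theorem 1 gives $\max_sH_n^s=\max\{H_n^0,H_n^k\}$, and this also passes to the limit. If $a^0<a^k$, then $H^k-H^0=(a^k-a^0)(\theta-c)$, which gives (2.5) and (2.6). If $a^0=a^k$, then
$$H^k-H^0=\lim_{n\to\infty}\sum_{s=1}^k(b_n^s-b_n^{s-1})(\theta-c^s)=0,$$
so (2.5) and (2.6) hold for every $c$. Q.E.D.

**REMARK 2** In [5] it is assumed that $c^r$ is the same for all strictly monotone models, and that $z^r$ is continuous along a perturbation of $a$ which makes the slopes strictly monotone. These give conditions 1 and 2. The further assumption there, that equal slopes have equal after-effects, is not needed.

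The direction of the perturbation appears in [5] as $(1,\dots,1)$. This cannot separate equal slopes, so we read it as a strictly increasing direction such as $(0,1,\dots,k)$. Continuity along $(1,\dots,1)$ alone would not suffice. Take $z^r(b)=0$ for strictly monotone $b$ and $z^r(b)=b^r$ otherwise, with $a=(0,0,1)$ and $\theta\equiv0$. Then $c^1=c^2=0$ and $v=1$, while (2.3) gives $0$.

**COROLLARY 1**

Let the slopes be strictly monotone, and let the after-effects be integrable Borel functions of $\theta$. The distribution $F$ may depend on a parameter. Define $c^r(\theta)$ and $c(\theta)$ by (2.1), and suppose that the monotonicity in $r$ required in (a) or in (b) of Theorem 2 holds at every $\theta$. Then the corresponding conclusion holds, with the following readings:

- an interval such as $(c^r,c^{r+1}]$ means the set $\{\theta:c^r(\theta)<\theta\le c^{r+1}(\theta)\}$;
- $z^0$ and $z^k$ are replaced by their expectations in the formulas for $v$;
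- $T(g)=E((\theta-g(\theta))^+)$.

**PROOF** Until expectations are taken, the proof of Theorem 2 concerns one fixed $\theta$. It therefore applies unchanged. Q.E.D.

**REMARK 3** If each $\theta-c^r(\theta)$ in (a), or $\theta-c(\theta)$ in (b), is monotone in $\theta$, then the sets of Corollary 1 are intersections of half-lines and hence intervals. The defining inequalities decide which end points they contain.

## 3. LINEAR MODEL: CASE B

**THEOREM 4**

Put $c^r=z^{r-1}-z^r$ for $1\le r\le k$, and suppose that $c^r$ is increasing in $r$. Then an OP is
$$\begin{cases}D^0=\{\theta_1\le c^1\},\\ D^r=\{c^r<\theta_r,\ \theta_{r+1}\le c^{r+1}\},&0<r<k,\\ D^k=\{c^k<\theta_k\},\end{cases} \tag{3.1}$$
and
$$v=z^0+\sum_{r=1}^kT_r(c^r). \tag{3.2}$$

**PROOF** Here $H^r-H^{r-1}=\theta_r-c^r$, which decreases in $r$. Apply Theorem 1(a) with $w^r=1$ and $u^r=\theta_r-c^r$, and take expectations in (1.2). Q.E.D.

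## 4. SEQUENTIAL SELECTION PROCESS AND EARLIER WORK

In the sequential selection process of [5], action $r$ in state $i$ leads to state $j$ with probability $p_{ij}^r$. With $t$ periods left and discount factor $\beta$, its after-effect is
$$z_i^r(t)=\beta\sum_jp_{ij}^r\,v_j(t-1),$$
where $v_j(t-1)$ is the optimal value one period later. Each stage is thus a model of Section 1, and the results above apply at every stage where their hypotheses hold. We do not revisit the applications in [5], or its infinite-horizon Theorem 5, which is quoted there from Ross [6].

The model and the statements in Sections 2 and 3 are Ikuta's. His proof of Theorem 2 introduces the crossing point of every pair of actions and writes it as a ratio of sums. It orders these ratios by a three-part lemma, using different parts for (a) and (b), and then evaluates an integral over the resulting intervals. His Theorem 4 has a separate proof, by two set inclusions and an induction. One of those inclusions is (1.4) for Case B, and he also uses a limit for Theorem 3. The present proof shows that this one inclusion suffices in both cases.

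The shortest other route known to us is classical marginal analysis; see Fox [2], and for ordered bids see Vulcano, van Ryzin and Maglaras [7] and Huh and Janakiraman [4]. One starts from a candidate action and shows that the rewards rise up to it and fall after it, so that it beats every other action. To obtain (b) in this way one needs a second comparison, showing that every interior action is no better than an end action. Both comparisons disappear here, because we start from an action that is best by definition and use only its two neighbours. This saving is more modest than the saving over [5], since marginal analysis is already short.

The ingredients themselves are not new. Inequality (1.4) is the discrete first-order condition for a maximum. Summing increments to evaluate the expected maximum of affine functions, as in (1.2), is used for normal $\theta$ by Frazier, Powell and Dayanik [3], after dominated lines have been removed. Interval rules of the form (2.2) occur earlier in the assignment problem of Derman, Lieberman and Ross [1].

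## REFERENCES

[1] Derman, C., Lieberman, G.J. and Ross, S.M., A sequential stochastic assignment problem, Management Science, Vol.18, No.7, 349–355 (1972)

[2] Fox, B., Discrete optimization via marginal analysis, Management Science, Vol.13, No.3, 210–216 (1966)

[3] Frazier, P., Powell, W. and Dayanik, S., The knowledge-gradient policy for correlated normal beliefs, INFORMS Journal on Computing, Vol.21, No.4, 599–613 (2009)

[4] Huh, W.T. and Janakiraman, G., Inventory management with auctions and other sales channels: optimality of (s, S) policies, Management Science, Vol.54, No.1, 139–150 (2008), electronic companion, Section EC.1

[5] Ikuta, S., A sequential selection process and its applications, Discussion paper No.74 (80-12), Institute of Socio-Economic Planning, University of Tsukuba (1980)

[6] Ross, S.M., Applied probability models with optimization applications, Holden-Day, San Francisco (1970)

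[7] Vulcano, G., van Ryzin, G. and Maglaras, C., Optimal dynamic auctions for revenue management, Management Science, Vol.48, No.11, 1388–1407 (2002)
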